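# Least Error Bounds for Semidefinite Reformulations of Systems of Linear Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the linear system that bounds, from above and below, every sum of at most three of $k$ unknowns, and let $c\in R^m$ be its right-hand side. Let $\mathcal Bz\preceq\mathcal D(c)$ be any linear matrix inequality of order $N$ that is solvable for exactly the same $c$, where $z$ lies in a normed space, $\|\mathcal B\|\le1$ and $\mathcal D$ is affine. We prove that, for large $k$, there is a strictly feasible $c\in\{0,1\}^m$ such that arbitrarily small tightenings of this inequality have a least error bound $\tau_*$ with $N(1+\tau_*)\ge2^{k^{1/100}}$. If the nonzero eigenvalues of some slack matrix of maximal rank differ by a factor of at most $\rho$, then $\rho N(1+\tau_*)\ge2^{k^{1/100}}$ holds at some right-hand side $\mathcal D(c')$, without tightening.

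**Mathematics Subject Classifications (2020).** 90C05, 90C22, 90C31, 68Q17.

**Key words.** least error bound, linear matrix inequality, extended formulation, preconditioning.

## 1. Introduction

Consider a normed space $E$, a bounded linear map $\mathcal B$ from $E$ into the space $\mathbb S^N$ of real symmetric matrices of order $N$, and a matrix $C\in\mathbb S^N$. Write $S(C)$ for the solution set of

$$\mathcal Bz\preceq C. \tag{1}$$

When $S(C)\ne\emptyset$, the least error bound of (1) is

$$\tau_*(C):=\inf\{\tau\ge0:\ \operatorname{dist}(z,S(C))\le\tau[\lambda_{\max}(\mathcal Bz-C)]_+\ \ \forall z\in E\},$$

with $\inf\emptyset=+\infty$. If all the matrices are diagonal, (1) is a system of linear inequalities with rows $b_i^*\in E^*$, and $\tau_*$ is finite by Hoffman's theorem [10]. For this case Zheng and Ng [22] proved that

$$\tau_*=\frac1{\min_D\gamma_D},\qquad \gamma_D=\min\Big\{\Big\|\sum_{i\in D}\alpha_ib_i^*\Big\|:\ \alpha_i\ge0,\ \sum_{i\in D}\alpha_i=1\Big\}, \tag{2}$$

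where $D$ runs over an explicit family of feasible bases.

Such constants enter the convergence rates of first-order methods (see, e.g., [1]), and they can be exponentially large. They also depend on how a problem is written. For linear equations, a preconditioner chosen from the matrix alone removes the ill-conditioning for all right-hand sides. We ask whether the same can be done for linear inequalities when one may add variables, choose the norm freely, and use semidefinite constraints.

We study the system

$$\sum_{j\in K}u_j\le c_K^+,\qquad-\sum_{j\in K}u_j\le c_K^-\qquad(K\subset\{1,\dots,k\},\ 1\le|K|\le3), \tag{3}$$

which has $m=O(k^3)$ rows. Suppose that $\|\mathcal B\|\le1$, that $\mathcal D$ is affine, and that $\mathcal Bz\preceq\mathcal D(c)$ is solvable exactly when (3) is. Theorem 2.2 shows that, for large $k$,

$$N(1+\tau_*(C))\ge2^{k^{1/100}}$$

for matrices $C$ arbitrarily close to $\mathcal D(c)$, where $c$ is a suitable strictly feasible $0/1$ vector. One can take $C$ in the range of $\mathcal D$ at the cost of a factor that measures how unevenly the slack is scaled.

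Upper bounds for $\tau_*$ in the linear case were given by Bergthaller and Singer [2], Güler, Hoffman and Rothblum [9], and Burke and Tseng [3]; see also [15]. Matrix inequalities have a Lipschitz error bound when they are strictly feasible with a bounded solution set [19], but may otherwise have only Hölder bounds [20]. A constant valid for all right-hand sides therefore need not exist. This is why we work, as in [22], with one right-hand side at a time.

Improving condition numbers by diagonal scaling is surveyed in [4]. Reformulations with additional variables are the subject of the theory of Yannakakis [21] and Gouveia, Parrilo and Thomas [7]. Strong lower bounds on their size are known, both for linear formulations [12] and for semidefinite ones [13, 11, 5]. These bounds do not apply directly to (3), which already has polynomial size. Large coefficients are known to be necessary in particular proof systems: see Göös et al. [6] for Sherali–Adams and O'Donnell [14] for sums of squares. Our result concerns all exact semidefinite reformulations. It requires an algebraic argument that the diagonal case does not need.

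A large error bound for the original system proves nothing about its reformulations. Take $R^2$ with the maximum norm, $0<\varepsilon<1$, and

$$u_2\le c_1,\qquad\varepsilon u_1-u_2\le c_2.$$

Formula (2) gives $\tau_*=2/\varepsilon$ for every $c$. In the variables $z_1=u_2$ and $z_2=\varepsilon u_1-u_2$ the system reads $z\le c$, and its least error bound in the maximum norm is $1$.

## 2. Main Results

For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle X,Y\rangle=\operatorname{tr}(X^{\mathsf T}Y)$. We call $c\in R^m$ *feasible* if (3) has a solution, and *strictly feasible* if some solution satisfies every row strictly. We put

$$\Lambda:=2^{k^{1/100}},$$

and we assume throughout that $k$ exceeds a sufficiently large absolute constant.

**DEFINITION 2.1.** A *reformulation of size $N$* of (3) consists of a normed space $E$, a linear map $\mathcal B:E\to\mathbb S^N$ and an affine map $\mathcal D:R^m\to\mathbb S^N$ such that

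(i) $\|\mathcal Bz\|\le\|z\|$ for all $z\in E$;

(ii) $S(\mathcal D(c))\ne\emptyset$ if and only if $c$ is feasible.

The matrices $\mathcal D(c)-\mathcal Bz$ with $z\in S(\mathcal D(c))$ are its *slack matrices*.

Condition (i) only fixes the unit of length in $E$. We put no bound on $\mathcal D$ or on $\dim E$, and we do not ask that a solution of (3) be recoverable from $z$. Several constraints can be written as diagonal blocks, and an equation as two opposite inequalities.

The slack matrices form a convex set of positive semidefinite matrices. Hence the range of one of maximal rank contains the ranges of all the others. Let $P$ be the orthogonal projector onto this range. Then $P=I$ exactly when some slack matrix is positive definite.

A strictly feasible $c$ is an interior point of the set of feasible vectors. It is therefore a proper convex combination of any prescribed feasible vector and another feasible vector, so it has a slack matrix of maximal rank. Consequently, if $0\preceq W\preceq\rho P$, then

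$$S(\mathcal D(c)-tW)\ne\emptyset\quad\text{for all sufficiently small }t>0. \tag{4}$$

**THEOREM 2.1.** *Let a reformulation of size $N$ be given, and let $P\preceq W\preceq\rho P$ with $\rho\ge1$. Then there are a strictly feasible $c\in\{0,1\}^m$ and a point $\bar z\in S(\mathcal D(c))$ such that*

$$\operatorname{dist}\big(\bar z,\,S(\mathcal D(c)-tW)\big)\ge t\Big(\frac\Lambda N-\rho\Big)\qquad\forall t>0. \tag{5}$$

Here the distance to the empty set is $+\infty$. The proof occupies Section 3.

**THEOREM 2.2.** *Let a reformulation of size $N$ be given.*

(a) *There is a strictly feasible $c\in\{0,1\}^m$ such that, for all sufficiently small $t>0$,*

$$N\big(1+\tau_*(\mathcal D(c)-tP)\big)\ge\Lambda.$$

(b) *Suppose that the nonzero eigenvalues of some slack matrix of maximal rank differ by a factor of at most $\rho$. Then there is a strictly feasible $c'$ such that*

$$\rho N\big(1+\tau_*(\mathcal D(c'))\big)\ge\Lambda.$$

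*Proof.* In the setting of Theorem 2.1 we have $\lambda_{\max}(\mathcal B\bar z-\mathcal D(c)+tW)\le t\rho$. So (4) and (5) give

$$\rho N\big(1+\tau_*(\mathcal D(c)-tW)\big)\ge\Lambda \tag{6}$$

for small $t>0$. The choice $W=P$ proves (a).

For (b), let $X^*=\mathcal D(c^*)-\mathcal Bz^*$ be the given slack matrix, and let $W$ be $X^*$ divided by its least positive eigenvalue. Take $c$ from Theorem 2.1. For small $s>0$ the vector $c'=c+s(c-c^*)$ is strictly feasible, and

$$\mathcal D(c')=(1+s)\Big(\mathcal D(c)-\frac s{1+s}X^*\Big)-s\mathcal Bz^*.$$

The number $\tau_*(C)$ is unchanged when $C$ is multiplied by a positive scalar or translated by an element of the range of $\mathcal B$. Thus (b) follows from (6). □

The counterpart of $\gamma_D$ for a solution $z$ of (1) is

$$\gamma(C,z):=\inf\{\|\mathcal B^*Z\|:\ Z\succeq0,\ \operatorname{tr}Z=1,\ Z(C-\mathcal Bz)=0\}.$$

For this quantity neither a tightening nor the factor $\rho$ is needed. We use the conventions $1/0=\infty$ and $1/\infty=0$.

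**THEOREM 2.3.** *If a reformulation of size $N$ has a positive definite slack matrix, then there are a strictly feasible $c\in\{0,1\}^m$ and $\bar z\in S(\mathcal D(c))$ such that*

$$N\Big(1+\frac1{\gamma(\mathcal D(c),\bar z)}\Big)\ge\Lambda.$$

*Proof.* Take $c$ and $\bar z$ from Theorem 2.1 with $W=I$. Put $\bar X=\mathcal D(c)-\mathcal B\bar z$ and $\gamma=\gamma(\mathcal D(c),\bar z)$. We may assume that $\gamma>0$.

Let $0<\gamma'<\gamma$. By the minimax theorem there is $z'$ with $\|z'\|\le1/\gamma'$ such that the quadratic form of $-\mathcal Bz'-I$ is positive definite on $\ker\bar X$. (If this kernel is trivial, take $z'=0$.) Then $\bar X-t\mathcal Bz'-tI\succeq0$ for small $t>0$. By (5), $1/\gamma'\ge\Lambda/N-1$. Now let $\gamma'$ tend to $\gamma$. □

The diagonal form of (3) sends $\mathbf 1=(1,\dots,1)$ to the identity matrix. Any reformulation that does the same has $I$ as a slack matrix, so Theorem 2.2(b) gives the following.

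**COROLLARY 2.1.** *If a reformulation of size $N$ satisfies $\mathcal D(\mathbf 1)=I$, then $\tau_*(\mathcal D(c))\ge\Lambda/N-1$ for some strictly feasible $c$.*

Three unknowns per row are needed for these results. If only sums of at most two unknowns are kept in (3), the inverse of every basis has entries of absolute value at most $2$ [4, Proposition 3.1 and Theorem 3.10]. Then (2) gives $\tau_*\le2k$ in the maximum norm, for every feasible right-hand side.

The main difficulty in Theorem 2.1 comes from non-diagonal slack matrices. An error bound gives information on the kernel of a sum $\sum X_i$ of slack matrices. If the $X_i$ are diagonal, the projector onto the range of the sum is at most the sum of the individual range projectors. The terms can then be estimated one at a time, by methods such as those of [12].

In general no such comparison holds. The rank-one matrices generated by $(1,0)$ and $(1,\varepsilon)$ have nearly the same range, yet their sum has full rank for every $\varepsilon\ne0$. Our argument must therefore be insensitive to arbitrarily small angles. It has four steps.

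*Step 1.* We construct equations with no nonnegative solution, together with a signed density that satisfies them *exactly* in low degree and is almost nonnegative on low-degree squares. Fractional counting of this kind comes from Grigoriev [8], and the use of symmetry follows Potechin [17].

*Step 2.* We show that the density remains almost nonnegative on matrices with a small semidefinite factorization. Testing factorizations by signed densities is due to Lee, Raghavendra and Steurer [13]. We claim no novelty for the smoothing of matrix square roots used here. We recall that idea from a 2026 OpenAI preprint on the matching polytope; see [11, 5] for recent exponential lower bounds.

*Step 3.* We show that the density almost annihilates every bounded combination of the violation indicators with low-rank coefficients, *however large those coefficients are*. This adapts the rank method of Razborov [18] and of Pitassi and Robere [16].

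*Step 4.* We show that a failure of (5) would express the constant $-1$ as a sum of two matrices of the kinds treated in Steps 2 and 3.

*Remark.* The two parts of Theorem 2.2 measure different things. For $0<\varepsilon<1$, the system $z\le c$, $\varepsilon z\le\varepsilon c$ has $\tau_*=1$, but $\tau_*$ becomes $1/\varepsilon$ when both rows are tightened by the same $t>0$. We do not know whether $\rho$ can be removed from part (b). Approximate reformulations are not treated, and the exponent $1/100$ has not been optimized.

## 3. Proof of Theorem 2.1

We begin with notation for the whole section. Put

$$d=\lceil k^{1/100}\rceil,\qquad w=20d,\qquad r=2\lceil20d\log_2d\rceil+1.$$

Take disjoint sets of *points* $V_0,\dots,V_r$ with

$$|V_0|=2w+1,\qquad|V_1|=\dots=|V_{r-1}|=3w,\qquad|V_r|=w.$$

For $1\le\ell\le r$, a *block of type $\ell$* is a set consisting of two points of $V_{\ell-1}$ and one point of $V_\ell$. A *block of type $0$* is a singleton in $V_r$.

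Introduce a variable $\omega_h$ for each block $h$. For each point $v$, list the blocks containing it as $h_1,\dots,h_p$, introduce variables $\omega_{v,1},\dots,\omega_{v,p}$, and impose

$$\omega_{v,1}=\omega_{h_1},\qquad\omega_{v,j}=\omega_{v,j-1}+\omega_{h_j}\ \ (2\le j\le p),\qquad\omega_{v,p}=1. \tag{7}$$

Let $n$ be the total number of variables; we also list them as $\omega_1,\dots,\omega_n$. There are fewer than $n/2$ blocks and at most $n$ equations. Each equation has at most three variables, and each variable occurs in at most three equations. The bipartite incidence graph of equations and variables is connected. Since $n=O(d^4\log d)$, for large $k$ we have

$$2^r\ge n^{8d},\qquad6n^{23}\le k,\qquad n^d>6\Lambda. \tag{8}$$

*System (7) has no nonnegative real solution.* To see this, give each point of $V_\ell$ the weight $(-2)^\ell$. The total weight of all points is $1$. Each three-point block has weight $0$, and each singleton block has weight $-2^r$ because $r$ is odd. System (7) implies $\sum_{h\ni v}\omega_h=1$ for every $v$, and the weighted sum of these equations is $-2^r\sum_{|h|=1}\omega_h=1$.

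For an equation $e$ of (7), let $\nu_e:\{0,1\}^n\to\{0,1\}$ indicate that $e$ is violated. For $T\subset[n]:=\{1,\dots,n\}$, put $\chi_T(\omega)=(-1)^{\sum_{j\in T}\omega_j}$. The *degree* of a function on $\{0,1\}^n$ is the largest $|T|$ occurring in its expansion in these characters. The symbol $\mathbf E$ always denotes a uniform average.

Let $b$ be the least integer such that $q:=2^b-1\ge n^{22}$. Thus $2^b\le2n^{22}$. Put

$$\mathcal X=(\mathbb F_2^b)^n,\qquad\mathcal Y=(\mathbb F_2^b\setminus\{0\})^n.$$

For $x\in\mathcal X$ and $y\in\mathcal Y$, let $x\cdot y\in\{0,1\}^n$ be the vector of the inner products $x_j\cdot y_j$ modulo $2$. For fixed $y$ and uniform $x$, this vector is uniform on $\{0,1\}^n$.

**LEMMA 3.1.** *There is a function $\mu:\{0,1\}^n\to R$ such that*

(i) *$\mathbf E\mu=1$ and $|\mu|\le n^{4d}$;*

(ii) *$\mathbf E[\mu\nu_ef]=0$ for every equation $e$ and every $f$ of degree at most $2d-3$;*

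(iii) *$\mathbf E[\mu f^2]\ge-n^{-d}\,\mathbf Ef^2$ for every $f$ of degree at most $d$.*

*Proof.* A *packing* is a set of pairwise disjoint blocks. For a packing $H$, let $\xi_H$ be the function on packings that indicates containment of $H$, and write $\xi_h=\xi_{\{h\}}$. These functions form a basis of the functions on packings, because containment gives a triangular matrix with unit diagonal.

For $g=\sum g_H\xi_H$, let $\|g\|_1=\sum|g_H|$, and let $\deg g$ be the largest $|H|$ with $g_H\ne0$. Each product $\xi_H\xi_{H'}$ equals $\xi_{H\cup H'}$ or $0$. Hence the degree is subadditive on products, and $\|\cdot\|_1$ is submultiplicative.

Let $s_\ell(H)$ be the number of blocks of type $\ell$ in $H$. Let $\kappa_{j\ell}$ be the number of points of $V_j$ in a block of type $\ell$, so that $H$ covers $t_j(H)=\sum_\ell\kappa_{j\ell}s_\ell(H)$ points of $V_j$. The numbers

$$\alpha_0=-2^{-r},\qquad\alpha_\ell=w-(-1/2)^\ell\quad(1\le\ell\le r)$$

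satisfy

$$\sum_\ell\kappa_{j\ell}\alpha_\ell=|V_j|\qquad(0\le j\le r). \tag{9}$$

Writing $(a)_s=a(a-1)\cdots(a-s+1)$, define a linear functional $L$ by

$$L(\xi_H)=2^{s_1(H)+\dots+s_r(H)}\prod_{\ell=0}^r\frac{(\alpha_\ell)_{s_\ell(H)}}{(|V_\ell|)_{t_\ell(H)}}.$$

Call a block *free* if it is disjoint from all blocks of $H$, and let $\beta_\ell(H)$ be the number of free blocks of type $\ell$. For a free block $h$ of type $\ell$, the definition gives

$$L(\xi_{H\cup\{h\}})=\frac{\alpha_\ell-s_\ell(H)}{\beta_\ell(H)}\,L(\xi_H). \tag{10}$$

Suppose that $|H|\le5d$. Then at least $15d$ points of $V_r$ and at least $30d$ points of each other class are uncovered. So the fraction in (10) has absolute value at most $1$, and it is positive for $\ell\ge1$. For the first singleton added, its absolute value is at most $2^{-r}$. Thus, for $|H|\le5d$,

$$0<L(\xi_H)\le1\ \text{ if }s_0(H)=0,\qquad|L(\xi_H)|\le2^{-r}\ \text{ if }s_0(H)>0. \tag{11}$$

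We next show that, whenever $\deg g\le5d$,

$$L(s_\ell g)=\alpha_\ell L(g),\qquad L\Big(g\sum_{h\ni v}\xi_h\Big)=L(g) \tag{12}$$

for every type $\ell$ and every point $v$. It suffices to take $g=\xi_H$. The function $s_\ell$ is the sum of the $\xi_h$ of type $\ell$. In the first identity, the blocks of $H$ contribute $s_\ell(H)L(\xi_H)$, and by (10) the free blocks contribute $(\alpha_\ell-s_\ell(H))L(\xi_H)$.

The second identity is immediate if $H$ covers $v$. Otherwise let $v\in V_j$. The proportion of free blocks of type $\ell$ that contain $v$ is $\kappa_{j\ell}/(|V_j|-t_j(H))$. By (10) and (9), the left side equals

$$L(\xi_H)\sum_\ell\frac{\kappa_{j\ell}(\alpha_\ell-s_\ell(H))}{|V_j|-t_j(H)}=L(\xi_H).$$

This proves (12).

We claim that the matrix $(L(\xi_H\xi_{H'}))_{|H|,|H'|\le d}$ has least eigenvalue at least $-2^{-r}n^{4d}$. Permutations of the points within each class commute with this matrix, and hence with the orthogonal projector onto its lowest eigenspace. Some basis vector $\xi_{H_0}$ has a nonzero projection. After normalization we obtain an eigenvector $g$ with $\sum g_H^2=1$ that is invariant under all such permutations fixing every point of $U=\bigcup H_0$. Here $|U|\le3d$ and $\|g\|_1^2\le n^d$.

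Let $\mathcal C$ be the family of packings that cover $U$ and whose blocks all meet $U$. Then $|\mathcal C|\le n^{3d}$ and

$$\prod_{v\in U}\sum_{h\ni v}\xi_h=\sum_{H\in\mathcal C}\xi_H,$$

since both sides indicate that $U$ is covered. Repeated use of (12) gives

$$L(g^2)=\sum_{H\in\mathcal C}L(\xi_Hg^2). \tag{13}$$

Fix $H\in\mathcal C$. The function $\xi_Hg$ is a combination of the functions $\xi_{H\cup H'}$, where $H'$ is a packing of at most $d$ free blocks. It is invariant under permutations of the uncovered points within each class. These permutations act transitively on the packings $H'$ with prescribed type counts $(j_0,\dots,j_r)$. The sum of $\xi_{H\cup H'}$ over one such orbit is

$$\xi_H\prod_\ell\binom{s_\ell-s_\ell(H)}{j_\ell}.$$

Hence $\xi_Hg=\xi_H\,\pi(s_0,\dots,s_r)$ for a real polynomial $\pi$ of degree at most $d$. By (12),

$$L(\xi_Hg^2)=L(\xi_H)\,\pi(\alpha_0,\dots,\alpha_r)^2.$$

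By (11), this is nonnegative if $s_0(H)=0$. If $s_0(H)>0$, we instead expand $\xi_Hg^2$ in the basis and apply (11), obtaining $|L(\xi_Hg^2)|\le2^{-r}\|g\|_1^2\le2^{-r}n^d$. The claim now follows from (13).

Finally, map each packing $H$ to a point $\zeta(H)\in\{0,1\}^n$ by setting $\omega_h=\xi_h(H)$ and $\omega_{v,j}=\sum_{i\le j}\xi_{h_i}(H)$. The function $\chi_T\circ\zeta$ has degree at most $|T|$ and satisfies $\|\chi_T\circ\zeta\|_1\le n^{|T|}$. Put

$$\mu=\sum_{|T|\le2d}L(\chi_T\circ\zeta)\,\chi_T.$$

Then $\mathbf E[\mu f]=L(f\circ\zeta)$ whenever $f$ has degree at most $2d$. In particular $\mathbf E\mu=1$. The sum has at most $n^{2d}$ terms, each of absolute value at most $n^{2d}$ by (11). This proves (i).

Each $\nu_e\circ\zeta$ is either $0$ or $1-\sum_{h\ni v}\xi_h$ for some $v$. So (ii) follows from (12).

If $f$ has degree at most $d$, the Cauchy–Schwarz inequality gives $\|f\circ\zeta\|_1^2\le n^{3d}\mathbf Ef^2$. By the claim, $\mathbf E[\mu f^2]\ge-2^{-r}n^{7d}\mathbf Ef^2$. Now (iii) follows from (8). □

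**LEMMA 3.2.** *Let $F(x)$, $x\in\mathcal X$, and $G(y)$, $y\in\mathcal Y$, be positive semidefinite matrices of the same order, each of Frobenius norm at most $1$. Then*

$$\mathbf E_{x,y}\big[\mu(x\cdot y)\langle F(x),G(y)\rangle\big]\ge-4n^{-d}.$$

*Proof.* Put $\theta=n^{-21/4}$, so that $\theta^4q\ge n$.

We first treat one coordinate. Let $A$ be a function on $\mathbb F_2^b$ with positive semidefinite values of any fixed order, and put $\hat A(\eta)=\mathbf E_a(-1)^{a\cdot\eta}A(a)$. For $\eta\ne0$ and $\epsilon\in\{0,1\}$, let $A_\epsilon$ be the average of $A$ over $\{a:a\cdot\eta=\epsilon\}$. Define

$$Y_\pm=\tfrac12(A_0^{1/2}\pm A_1^{1/2}),\qquad Y=[\,Y_+\ \ \ \theta^{-1}Y_-\,],\qquad\Gamma(\eta)=Y^{\mathsf T}Y\succeq0.$$

Then

$$A_\epsilon=\begin{pmatrix}I\\(-1)^\epsilon\theta I\end{pmatrix}^{\!\mathsf T}\Gamma(\eta)\begin{pmatrix}I\\(-1)^\epsilon\theta I\end{pmatrix}. \tag{14}$$

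If $p$ is a unit eigenvector of $Y_-$ with eigenvalue $\sigma$, then $p^{\mathsf T}Y_+p\ge|\sigma|$, because $Y_+\pm Y_-\succeq0$. Since $\hat A(\eta)=Y_+Y_-+Y_-Y_+$, we get $|p^{\mathsf T}\hat A(\eta)p|\ge2\sigma^2$. Squaring and summing over an orthonormal eigenbasis gives the Powers–Størmer type inequality

$$\|Y_-^2\|_F\le\tfrac12\|\hat A(\eta)\|_F.$$

Also $Y_+^2+Y_-^2=\hat A(0)$. Therefore

$$\|\Gamma(\eta)\|_F=\|YY^{\mathsf T}\|_F\le\|\hat A(0)\|_F+\frac1{2\theta^2}\|\hat A(\eta)\|_F.$$

By the Cauchy–Schwarz inequality and Parseval's identity,

$$\mathbf E_{\eta\ne0}\|\Gamma(\eta)\|_F^2\le\Big(1+\frac1{4\theta^4q}\Big)\Big(\|\hat A(0)\|_F^2+\sum_{\eta\ne0}\|\hat A(\eta)\|_F^2\Big)\le\Big(1+\frac1{4n}\Big)\mathbf E_a\|A(a)\|_F^2. \tag{15}$$

Apply this construction to $F$ as a function of $x_1$, with the other coordinates fixed. The result is a positive semidefinite function of $(y_1,x_2,\dots,x_n)$. Apply it to that function in the variable $x_2$, and continue through all coordinates. We obtain positive semidefinite block matrices $\Gamma(y)=(\Gamma_{T,T'}(y))_{T,T'\subset[n]}$. Since (14) is linear in $\Gamma$, it commutes with the later averages, and so

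$$\mathbf E[F(x)\mid x\cdot y=\omega]=\sum_{T,T'}\theta^{|T|+|T'|}\chi_T(\omega)\chi_{T'}(\omega)\Gamma_{T,T'}(y).$$

By (15), $\mathbf E_y\|\Gamma(y)\|_F^2\le(1+1/(4n))^n<2$.

Fix $y$, write $\Gamma_{T,T'}(y)=C_T^{\mathsf T}C_{T'}$, and put

$$\Phi(\omega)=\sum_T\theta^{|T|}\chi_T(\omega)\,C_T\,G(y)^{1/2}.$$

Then $\|\Phi(\omega)\|_F^2=\mathbf E[\langle F(x),G(y)\rangle\mid x\cdot y=\omega]\le1$. Write $\Phi=\Phi_0+\Phi_1$, where $\Phi_0$ collects the terms with $|T|\le d$. By orthogonality of the characters, $\mathbf E\|\Phi_0\|_F^2\le1$ and

$$\mathbf E\|\Phi_1\|_F^2\le\sum_{|T|>d}\theta^{2|T|}\|\Gamma_{T,T}(y)\|_F\le\Big(\sum_{j>d}n^{-20j}\Big)^{1/2}\|\Gamma(y)\|_F\le n^{-10d}\|\Gamma(y)\|_F.$$

We have $\|\Phi\|_F^2=\|\Phi_0\|_F^2+\langle\Phi_1,\Phi+\Phi_0\rangle$. Apply Lemma 3.1(iii) to each entry of $\Phi_0$, and apply Lemma 3.1(i) and the Cauchy–Schwarz inequality to the last term. This gives

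$$\mathbf E_\omega\big[\mu\|\Phi\|_F^2\big]\ge-n^{-d}-2n^{-d}\|\Gamma(y)\|_F^{1/2}.$$

Averaging over $y$ completes the proof, since $1+2\cdot2^{1/4}<4$. □

**LEMMA 3.3.** *Let $M$ be a real matrix indexed by $\mathcal X\times\mathcal Y$, of the form*

$$M(x,y)=\sum_e\nu_e(x\cdot y)M_e(x,y),\qquad\operatorname{rank}M_e\le N^2.$$

*Then, whatever the size of the entries of the $M_e$,*

$$\big|\mathbf E_{x,y}[\mu(x\cdot y)M(x,y)]\big|\le Nn^{-d}\max_{x,y}|M(x,y)|.$$

*Proof.* Put $U(x,y)=\chi_{[n]}(x\cdot y)$ and $\Psi(x,y)=U(x,y)\mu(x\cdot y)M(x,y)$.

By Lemma 3.1(ii), the expansion of $\mu\nu_e$ contains only characters with $|T|\ge2d-2$. Multiplication by $\chi_{[n]}$ replaces each $T$ by its complement. So the expansion of $\chi_{[n]}\mu\nu_e$ contains only characters with $|T|\le n-2d+2$.

The matrix $(\chi_T(x\cdot y))_{x,y}$ has at most $q^{|T|}$ distinct columns. Rank is subadditive, and it is submultiplicative under entrywise products. As there are at most $n$ equations,

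$$\operatorname{rank}\Psi\le nN^2\sum_{j\ge2d-2}\binom njq^{n-j}\le2nN^2q^nn^{-42(d-1)}.$$

The columns of $U$ are distinct characters of the group $\mathcal X$, so $\|U\|=|\mathcal X|^{1/2}$. By Lemma 3.1(i), $\|\Psi\|_F\le(|\mathcal X|q^n)^{1/2}n^{4d}\max|M|$. The sum of the singular values of $\Psi$ is at most $(\operatorname{rank}\Psi)^{1/2}\|\Psi\|_F$. Hence

$$\big|\mathbf E[\mu M]\big|=\frac{|\langle U,\Psi\rangle|}{|\mathcal X|q^n}\le\Big(\frac{\operatorname{rank}\Psi}{q^n}\Big)^{1/2}n^{4d}\max|M|\le Nn^{22-17d}\max|M|.$$

Since $d\ge2$, the lemma follows. □

**LEMMA 3.4.** *There are nonempty sets $J_x$ of rows of (3), rows $i(e,x)\in J_x$ that are distinct for distinct equations $e$, and strictly feasible vectors $c^y\in\{0,1\}^m$ such that, for all $x\in\mathcal X$ and $y\in\mathcal Y$,*

(i) *$\sum_{i\in J_x}c_i\ge0$ for every feasible $c$;*

(ii) *$\{i\in J_x:c^y_i=1\}=\{i(e,x):\nu_e(x\cdot y)=1\}$.*

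*Proof.* Write $j\in e$ when $\omega_j$ occurs in the equation $e$. By (8), we can label some of the $k$ unknowns as $u_{e,j,a}$, with $j\in e$ and $a\in\mathbb F_2^b$. Among the rows of (3) are those with left-hand sides

$$\sum_{j\in e}u_{e,j,a_j}\qquad\text{and}\qquad-\sum_{e\ni j}u_{e,j,a}.$$

We call the first the row $(e,\mathbf a)$, where $\mathbf a=(a_j)_{j\in e}$, and the second the row $(j,a)$.

Let $i(e,x)$ be the row $(e,(x_j)_{j\in e})$. Let $J_x$ consist of all the rows $i(e,x)$ and all the rows $(j,x_j)$. Their left-hand sides sum to zero, which proves (i).

Put $c^y_i=0$ on all rows $(j,a)$, and on those rows $(e,\mathbf a)$ for which the values $\omega_j=a_j\cdot y_j$ satisfy $e$. Put $c^y_i=1$ on every other row of (3). Then (ii) holds.

It remains to show that $c^y$ is strictly feasible. Suppose that the rows with $c^y_i=0$ had a nonzero nonnegative linear dependence $\lambda$. The coefficient of $u_{e,j,a}$ gives

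$$\sum_{\mathbf a:\,a_j=a}\lambda_{e,\mathbf a}=\lambda_{j,a}.$$

Since the incidence graph is connected, all the totals $\sum_{\mathbf a}\lambda_{e,\mathbf a}$ and $\sum_a\lambda_{j,a}$ are equal, and we may scale them to $1$. Regarding $a\cdot y_j$ as a real number $0$ or $1$, put $\omega_j=\sum_a\lambda_{j,a}(a\cdot y_j)$. On the variables of each equation $e$, this point is a convex combination of solutions of $e$. So it is a nonnegative solution of (7), which is impossible.

By Gordan's theorem, some $u$ makes all rows with $c^y_i=0$ negative. A small positive multiple of $u$ satisfies (3) strictly with $c=c^y$. □

*The Proof of Theorem 2.1.* Write $X(c,z)=\mathcal D(c)-\mathcal Bz$, and call $(c,z)$ a *feasible pair* if $X(c,z)\succeq0$. All feasible pairs lie in the affine set

$$\mathcal A=\{(c,z):X(c,z)=PX(c,z)P\}.$$

Fix $x\in\mathcal X$ and minimize $\sum_{i\in J_x}c_i$ over the feasible pairs. By Lemma 3.4(i) the optimal value is $0$, attained at $c=0$. On $\mathcal A$, the constraint restricted to the range of $P$ satisfies Slater's condition. Lagrangian duality therefore gives $F(x)=PF(x)P\succeq0$ such that the affine function

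$$\sum_{i\in J_x}c_i-\langle F(x),X(c,z)\rangle$$

has infimum $0$ on $\mathcal A$. An affine function that is bounded below on an affine set is constant, so this function vanishes on $\mathcal A$. Taking a feasible pair with $c=\mathbf 1$ shows that $F(x)\ne0$. After rescaling $F(x)$, there is $\beta_x>0$ such that

$$\langle F(x),W\rangle=1,\qquad\langle F(x),X(c,z)\rangle=\beta_x\sum_{i\in J_x}c_i\quad\text{for all feasible pairs }(c,z). \tag{16}$$

Since $W\succeq P$, we have $\operatorname{tr}F(x)\le1$, and hence $\|F(x)\|_F\le1$.

Let $\mathbf e_1,\dots,\mathbf e_m$ be the unit vectors of $R^m$. Choose feasible pairs $(0,z^0)$ and $(m\mathbf e_i,z^i)$, with slack matrices $X_0$ and $X_i$. Positive semidefinite matrices with zero inner product have zero product, so (16) gives

$$F(x)X_0=0,\qquad F(x)X_i=0\quad(i\notin J_x).$$

For $y\in\mathcal Y$, put

$$\bar z_y=z^0+\frac1m\sum_ic^y_i(z^i-z^0).$$

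Then $(c^y,\bar z_y)$ is a convex combination of the chosen pairs. Its slack matrix $\bar X_y$ is the same combination of $X_0,\dots,X_m$. By Lemma 3.4(ii),

$$F(x)\bar X_y=\frac1m\sum_e\nu_e(x\cdot y)\,F(x)X_{i(e,x)}. \tag{17}$$

Suppose that (5) fails for every pair $(c^y,\bar z_y)$. Then for each $y$ there are $t_y>0$ and $z_y\in S(\mathcal D(c^y)-t_yW)$ with $\|z_y-\bar z_y\|<t_y(\Lambda/N-\rho)$. Put

$$K_y=-W-\mathcal B(z_y-\bar z_y)/t_y.$$

Then

$$\|K_y\|\le\Lambda/N,\qquad\bar X_y+t_yK_y\succeq0.$$

Both $(c^y,\bar z_y)$ and $(c^y,z_y)$ are feasible pairs. By (16), $\langle F(x),\mathcal B(z_y-\bar z_y)\rangle=0$, and so

$$\langle F(x),K_y\rangle=-1\qquad\forall x\in\mathcal X,\ y\in\mathcal Y. \tag{18}$$

Let $Q_y$ be the orthogonal projector onto $\ker\bar X_y$, and define

$$G(y)=Q_yK_yQ_y,\qquad M(x,y)=\langle F(x),K_y-G(y)\rangle.$$

Compressing the inequality $\bar X_y+t_yK_y\succeq0$ to this kernel shows that $G(y)\succeq0$. Moreover,

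$$\|G(y)\|_F\le\Lambda,\qquad|M(x,y)|\le2\Lambda/N.$$

We have $I-Q_y=\bar X_y\bar X_y^\dagger$, where $\dagger$ denotes the pseudoinverse, and

$$K_y-G(y)=(I-Q_y)K_y+Q_yK_y(I-Q_y).$$

Transposing the second term inside the trace and using (17), we obtain

$$\begin{aligned}M(x,y)&=\operatorname{tr}\big(F(x)\bar X_y\,\bar X_y^\dagger K_y(I+Q_y)\big)\\&=\sum_e\nu_e(x\cdot y)\operatorname{tr}\Big(\tfrac1mF(x)X_{i(e,x)}\;\bar X_y^\dagger K_y(I+Q_y)\Big).\end{aligned}$$

Each trace in the last sum pairs an $N\times N$ matrix depending only on $x$ with one depending only on $y$. It therefore defines a matrix of rank at most $N^2$. We have no bound on $\bar X_y^\dagger$, and Lemma 3.3 requires none.

By (18), $-1=\langle F(x),G(y)\rangle+M(x,y)$ for all $x$ and $y$. Multiply by $\mu(x\cdot y)$ and average. Lemma 3.1(i), Lemma 3.2 applied to $F$ and $G/\Lambda$, and Lemma 3.3 give

$$-1\ge-4\Lambda n^{-d}-2\Lambda n^{-d}.$$

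This contradicts (8). Hence (5) holds for at least one of the pairs $(c^y,\bar z_y)$. □
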